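# Dynamic Assortment without a Prior: The Golden Ratio and a Lead Time Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian assortment policies need a prior on demand, which is hard to obtain for new products. How much profit does a retailer lose by having none? We study this question in the model of Caro and Gallien, with $N$ shelf slots, $T$ periods, Poisson demand and lead time $\ell$. We assume equal margins and at least $NT$ products, whose demand rates are independent draws from an arbitrary unknown distribution with finite mean. The benchmark is the optimal policy that knows this distribution and faces the same lead time.

For $\ell=o(T/\log^*T)$, we determine the largest fraction of the benchmark that one policy can guarantee, up to an additive multiple of the profit of a static assortment. It is $1/2$ for one slot, and it tends to $(\sqrt5-1)/2$ as $N$ grows. Without the additive term, a constant fraction can be guaranteed when $\ell\le(1-\varepsilon)T/\log^*T$, but not when $(1+\varepsilon)T/\log^*T\le\ell\le(1-\varepsilon)T$. When the lead time is a fixed share of the season, we find the exact order of the best guarantee. Finally, for $\ell=0$ and even $T$, a simple best-seller rule always earns at least 31.6% of the benchmark.

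## 1 Introduction

### 1.1 Motivation

Caro and Gallien (2005) model a fast-fashion store as a Bayesian multiarmed bandit with several plays per period and a response lag. Their retailer is uncertain about each product, but knows the distribution from which demand rates are drawn. The right amount of exploration depends on the upper tail of that distribution: how frequent hits are, and how well they sell. Past seasons say little about this tail. Their experiments also show that a biased prior can be very costly, and they suggest looking for more robust ways to learn.

The business case for fast fashion is that reacting quickly can replace forecasting. We turn this claim into a mathematical question. Take two retailers with the same shelf space and the same lead time. One knows the distribution of demand rates and acts optimally, while the other knows nothing about it. What share of the first retailer's profit can the second secure, and how does this share depend on the lead time?

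With equal margins and a large pool of ex ante identical products, we obtain two answers.

1. **With a short lead time, the prior is worth a constant factor.** In a large store, when learning multiplies profits many times over, the worst-case factor is exactly the golden ratio $1.618\ldots$ (Theorem 1).
2. **With a long lead time, the prior can be worth an unbounded factor.** The transition occurs sharply at $\ell\approx T/\log^*T$ (Theorem 2). When only a fixed number of lead times fit in the season, the factor is given by explicit iterated logarithms (Theorem 3).

We review related work in §1.2 and define the model in §2. The results are stated in §3 and extended in §4, and §5 concludes. The Appendix contains the proofs.

### 1.2 Literature Review

Most guarantees for this model take the prior as an input. Hu and Frazier (2017), Brown and Smith (2020) and Zhang and Frazier (2021) prove that Lagrangian policies are asymptotically optimal when the horizon is fixed and the store grows. Farias and Madan (2011) and Guha and Munagala (2013) obtain constant-factor approximations. Guha, Munagala and Pál (2010) allow delays of order $o(T/\log T)$, and Guha (2026) sharpens the guarantees under delay. The obstacle in those papers is computational, whereas ours is lack of information.

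A second stream studies regret with many arms (Berry et al. 1997, Chan and Hu 2018), usually under a regularity condition on the tail of the prior. Zhu and Nowak (2020) show that no policy attains the optimal regret rate for all proportions of good arms at once. Bayati et al. (2020) analyze a subsampled greedy policy through ruin probabilities of random walks. Our best-seller rule is their policy with a subsample of size $T/2$ per slot, and we use the same connection with ruin. Our guarantee is a profit ratio and needs no regularity of the prior.

The criterion comes from prior-independent mechanism design (see Hartline, Johnsen and Li 2020). In the one-slot impossibility result we use widely separated values, so that only ranks are informative. This idea is familiar from optimal stopping with an unknown distribution (Correa et al. 2019).

Finally, Agarwal et al. (2017) showed that best-arm identification in few rounds has iterated-logarithmic cost, and that about $\log^*$ rounds remove this cost. Lemma 2 adapts their aggressive elimination scheme to Poisson rates of unknown scale. Their question compares few rounds with many. Ours compares two retailers who have the *same* number of rounds, and its answer is different. We know of no earlier version of Theorems 1–3.

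## 2 Model Definition and Discussion

### 2.1 Model Definition

#### 2.1.1 Supply

The season has periods $t=1,\dots,T$, counted forward, with $T\ge2$. There are $S\ge NT$ products, each with margin one. At most $N$ distinct products are displayed in each period. A *policy* chooses the assortment of period $t$ from a random seed and the sales of periods $1,\dots,t-\ell-1$.

#### 2.1.2 Demand

The rates $\gamma_s$ are independent draws from a distribution $F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. Given the rates, each display of product $s$ yields an independent Poisson number of sales with mean $\gamma_s$.

#### 2.1.3 Performance Criterion

Let $J^\pi(F)$ be the expected profit of policy $\pi$, and let $J^*(F)=\sup_\pi J^\pi(F)$. A static assortment earns $J^0(F)=NT\mu$. The best guarantee available without knowing $F$ is

$$\rho(N,T,\ell)=\sup_\pi\,\inf_F\frac{J^\pi(F)}{J^*(F)}.$$

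We write $\varphi=(\sqrt5-1)/2$, so that $1-\varphi^2=\varphi$. Iterated logarithms are defined by $L_0=T$ and $L_{j+1}=\max\{1,\ln L_j\}$, and $\log^*T$ is the first $j$ with $L_j=1$.

### 2.2 Model Discussion

Independent products, constant rates and the absence of lost sales are inherited from Caro and Gallien. Their experiments use a common prior for all products, and they estimate $S$ to be of order $NT$ at Zara. We replace their known Gamma prior by an arbitrary unknown one. Equal margins are an added restriction, discussed in §4.

The benchmark pays for its own exploration and suffers the same lag. The ratio $\rho$ therefore isolates the value of knowing $F$.

## 3 Analysis

### 3.1 An Upper Bound on the Optimal Profit

A *trial* is a one-period display of a new product, and a *seller* is a product that sells during its trial. Let $\Gamma_n$ be the largest rate among the sellers in $n$ trials, or zero if there is none. Then

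$$\Pr(\Gamma_n>y)=1-(1-\delta(y))^n,\qquad\text{where }\delta(y)=\mathbb E\big[(1-e^{-\gamma})\mathbf 1\{\gamma>y\}\big].$$

Fix a policy. Let $Nf_t$ be the expected number of products displayed in period $t$ that have not sold before. Let $Nx_t(y)$ be the expected number displayed in period $t$ that have sold before and have rate above $y$.

**Lemma 1** *Every policy satisfies*

$$J^\pi\le J^0+N\int_\mu^\infty\sum_t x_t(y)\,dy,\qquad x_t(y)\le\min\Big\{1-f_t,\ \delta(y)\sum_{u<t}f_u\Big\}.\tag{1}$$

*Moreover,*

$$J^*\le NT\,\mathbb E\max\{\mu,\Gamma_{\lfloor T/2\rfloor}\}\le TJ^0.\tag{2}$$

### 3.2 Searching without a Prior

The next two lemmas find a nearly best product without knowing the scale of demand. Errors are measured between square roots, and converted to profits by

$$b\ge(1-\varepsilon)a-(\sqrt a-\sqrt b)^2/\varepsilon\qquad(a,b\ge0,\ 0<\varepsilon<1).\tag{3}$$

**Lemma 2** *Consider $K$ products, $1\le K\le T$, with unknown rates of which the largest is $\theta$. Let $k\ge1$ and $m\ge4K$. Within $m+k\ell$ periods, one slot can select a product whose rate $W$ satisfies*

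$$\mathbb E(\sqrt\theta-\sqrt W)^2\le CL_k(K-1)/m,$$

*where $C$ is an absolute constant.*

**Lemma 3** *Let $n\le T$ and $m\ge4$. One slot can run $n$ trials and, within $m+(1+\log^*T)\ell$ further periods, select a seller whose rate $W$ satisfies*

$$\mathbb E(\sqrt{\Gamma_n}-\sqrt W)^2\le Cn\mu/m,$$

*where $C$ is an absolute constant. Here $W=0$ if there is no seller.*

### 3.3 Short Lead Times

**Theorem 1** *For every $\varepsilon>0$ there are positive constants $c_\varepsilon,C_\varepsilon,N_\varepsilon$ such that the following hold whenever $\ell\log^*T\le c_\varepsilon T$.*

*(a) If $N\ge N_\varepsilon$, there is a policy $\pi$ such that*

$$J^\pi(F)\ge(\varphi-\varepsilon)J^*(F)-C_\varepsilon J^0(F)\quad\text{for all }F.$$

*For every $N$, there is a policy that satisfies this inequality with $1/2$ in place of $\varphi$.*

*(b) Let $C>0$, and let $T$ be large enough in terms of $\varepsilon$ and $C$. For every $N$ and every policy $\pi$, there is an $F$ such that*

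$$J^\pi(F)<(\varphi+\varepsilon)J^*(F)-CJ^0(F).$$

*When $N=1$, this holds with $1/2$ in place of $\varphi$.*

The additive term is negligible when $J^*/J^0$ is large, that is, when learning matters most.

The golden ratio comes from a conflict that no amount of shelf space removes. Suppose the first share $x$ of the season is spent on new products. If good products are plentiful, this effort is wasted and the retailer keeps a share $1-x$ of the optimal profit. If expected profit comes from very rare hits, the retailer keeps a share $1-(1-x)^2$. The two situations look the same until a rare hit appears, and the two shares are equal at the value $\varphi$.

The main content of part (a) is that no other distribution is worse. The policy devotes nearly the whole shelf to search during the first 38% of the season. It then follows the schedule that is best for the part of $F$ it has been able to estimate.

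### 3.4 Long Lead Times

Define

$$Q_1=L_1,\qquad Q_r=\sqrt{L_{r-1}/L_r}\quad(r\ge2).$$

In the next two propositions, $r$ counts the feedback cycles that fit in the season with a share $\beta\in(0,1]$ of the season to spare.

**Proposition 1** *Let $r\ell\le(1-\beta)T$. Suppose that $r\ge2$, or that $r=1$ and $T\le2(\ell+1)$. Then $\rho(N,T,\ell)\ge c/Q_r$, where $c>0$ depends only on $\beta$.*

**Proposition 2** *Let $r\ge1$ and $r\ell\le(1-\beta)T$, and put $\xi=\big(1-(r+1)(\ell+1)/T\big)^+$. For an absolute constant $C$,*

$$\rho(N,T,\ell)\le C(r/\beta)^3\,(\xi+1/Q_r).$$

These bounds give the next two theorems, which have no additive term.

**Theorem 2** *Fix $\varepsilon\in(0,1)$.*

*(a) If $\ell\le(1-\varepsilon)T/\log^*T$, then $\rho(N,T,\ell)$ is at least a positive constant that depends only on $\varepsilon$.*

*(b) If $(1+\varepsilon)T/\log^*T\le\ell\le(1-\varepsilon)T$, then $\rho(N,T,\ell)\to0$ as $T\to\infty$, uniformly in $N$ and $\ell$.*

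**Theorem 3** *Fix an integer $r\ge1$ and $\kappa\in[\frac1{r+1},\frac1r)$, and let $\ell=\lfloor\kappa T\rfloor$. Then $\rho(N,T,\ell)=\Theta(1/Q_r)$, uniformly in $N$.*

| Lead time as a share $\kappa$ of the season | Order of the worst-case value $1/\rho$ of the prior |
|---|---|
| $[1/2,\,1)$ | $\ln T$ |
| $[1/3,\,1/2)$ | $\sqrt{\ln T/\ln\ln T}$ |
| $[1/4,\,1/3)$ | $\sqrt{\ln\ln T/\ln\ln\ln T}$ |

Table 1: The first cases of Theorem 3.

The informed retailer's advantage lies in the first test. Knowing the scale of demand, it can display each product just long enough for a hit to sell several units. The uninformed retailer must commit to test lengths before seeing any data. It can make up for this only if enough feedback cycles remain.

### 3.5 A Best-Seller Rule

Let $\ell=0$ and $T=2n$. Under the *best-seller rule*, each slot first runs $n$ trials. In each remaining period, it displays whichever of its $n$ products has the most sales per display so far. Ties are broken by label.

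**Proposition 3** *For $\ell=0$, even $T$, and every $N$ and $F$, the best-seller rule earns at least $\frac12(1-\frac1e)J^*(F)$.*

The profit of this rule is proportional to the number of slots. Hence, given enough products, a retailer with no prior and $3.17$ times the shelf space earns at least as much as the optimal Bayesian retailer. This parallels the theorem of Bulow and Klemperer (1996) for auctions.

## 4 Model Extensions

### 4.1 Season-Wide Uncertainty

Suppose $F$ is itself random, for instance because of a common demand shock. The optimal Bayesian profit is then at most the average of $J^*(F)$, while $J^\pi$ and $J^0$ are exact averages. All our positive results therefore hold for such hierarchical priors.

### 4.2 Unequal Margins

Suppose margins lie in $[1,\bar r]$. The optimal profit rises by a factor of at most $\bar r$, and the profits of our policies do not fall. Theorems 2 and 3 thus remain valid, with constants that depend on $\bar r$. We do not claim the exact constants of Theorem 1 in this case.

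## 5 Conclusions

In the model studied here, quick response can replace knowledge of the demand distribution at the cost of a constant factor. Lead times that are a fixed share of the season make that cost unbounded. Since iterated logarithms grow slowly, the latter conclusion is structural and should not be read as a numerical estimate for a season of twenty weeks.

We have not found the exact value of $\rho$ without the additive term of Theorem 1. For $\ell=0$ and even $T$, our results place it between $0.316$ and $\varphi+o(1)$. The exact constant in Theorem 1 for a fixed $N\ge2$ is also open.

## A Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Condition on the seed and on all sales before period $t$. A product displayed $b$ times without a sale has posterior proportional to $e^{-b\gamma}F(d\gamma)$, which is stochastically smaller than $F$. Its expected sales in period $t$ are thus at most $\mu$. Since $(1-e^{-\gamma})\mathbf 1\{\gamma>y\}$ is nondecreasing, the probability that it sells now and has rate above $y$ is at most $\delta(y)$. Any other product earns $\gamma\le\mu+\int_\mu^\infty\mathbf 1\{\gamma>y\}dy$. Together with the shelf constraint, this proves (1).

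Fix $y$ and put $Y_t=\sum_{u\le t}(1-x_u(y))$. Because $f_u\le1-x_u(y)$, (1) gives $Y_t\ge1+(1-\delta(y))Y_{t-1}$. By the inequality of arithmetic and geometric means,

$$Y_T\ge\sum_{j=0}^{T-1}(1-\delta(y))^j\ge T(1-\delta(y))^{\lfloor T/2\rfloor}.$$

So $\sum_tx_t(y)\le T\Pr(\Gamma_{\lfloor T/2\rfloor}>y)$. Integrating gives the first inequality in (2). The second follows from $\mathbb E\Gamma_n\le n\mu$. □

### A.2 Proof of Lemma 2

A *cut* displays each of $a$ products $b$ times and keeps the $a'$ with the most sales. Let $\theta$ and $\theta'$ be the largest rates before and after the cut. By the Chernoff bound, a product of rate $\gamma\le\theta$ matches or outsells the best one with probability at most $\exp(-b(\sqrt\theta-\sqrt\gamma)^2)$.

If $\sqrt\theta-\sqrt{\theta'}>d$, then $a'$ products with $\sqrt\gamma<\sqrt\theta-d$ did so. By Markov's inequality this has probability at most $(a/a')e^{-bd^2}$. Hence

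$$\mathbb E(\sqrt\theta-\sqrt{\theta'})^2\le\frac{1+\ln(a/a')}{b}.\tag{4}$$

Assume $K\ge2$. Set $w_1=1$, $w_j=8^{j-1}L_{k+1-j}$ for $2\le j\le k+1$, and $K_j=\lceil K/w_j\rceil$. Then $K_{k+1}=1$. Cut $j$ goes from $K_j$ to $K_{j+1}$ products with $b_j=\lfloor m2^{-j}/K_j\rfloor$, and is followed by a wait of $\ell$ periods. It is skipped if $K_j=1$. The total duration is at most $m+k\ell$.

If $K_j\ge2$, then $K_j\le2K/w_j\le m2^{-j}$, so $b_j\ge mw_j/(2^{j+2}K)$. Also,

$$1+\ln(K_j/K_{j+1})\le1+\ln w_{j+1}\le5jL_{k+1-j},\qquad L_{k+1-j}/w_j\le8^{1-j}L_k.$$

The bound (4) for cut $j$ is therefore at most $160\,j4^{-j}L_kK/m$. The square roots of these bounds are summable in $j$. Minkowski's inequality and $K\le2(K-1)$ finish the proof. □

### A.3 Proof of Lemma 3

Let $K$ be the number of sellers, so $\mathbb EK\le n\mu$. If $K$ exceeds $K'=\lfloor m/4\rfloor$, keep the $K'$ sellers with the most trial sales. Then apply Lemma 2 with $k=\log^*T$, for which $L_k=1$. It remains to bound the loss in the first step.

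Condition on the rates and on the set of sellers, and write $\theta=\Gamma_n$. The trial sales of the sellers are independent. For rate $\gamma$, they lie stochastically between $P_\gamma$ and $1+P_\gamma$, where $P_\gamma$ is Poisson with mean $\gamma$. For independent $P_\gamma,P_\theta$ with $\gamma\le\theta$,

$$(\sqrt\theta-\sqrt\gamma)^2\Pr(1+P_\gamma\ge P_\theta)\le4.$$

Indeed, the first factor is at most 2 if $\theta-\gamma\le2$. Otherwise it is at most $(\theta-\gamma)^2/(\theta+\gamma)$, and Chebyshev's inequality bounds the second factor by $4(\theta+\gamma)/(\theta-\gamma)^2$.

If the best seller is dropped, each of the $K'$ kept products matched or outsold it, and each has a square-root gap at least as large as the loss. The expected squared loss is thus at most $4K/K'\le32K/m$. Combining the two steps and averaging proves the lemma. □

### A.4 Proof of Theorem 1(a)

It suffices to prove the claims for small $\varepsilon$, with errors $O(\varepsilon)$. By (2), bounded values of $T$ are covered by enlarging $C_\varepsilon$. We therefore take $T$ large.

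For the constant $1/2$, let each slot apply Lemma 3 with $n=\lfloor T/2\rfloor$ and $m=\lfloor\varepsilon T/2\rfloor$. For small $c_\varepsilon$, the selected product can then be displayed for at least $(1/2-\varepsilon)T$ periods. By (3), $\mathbb EW\ge(1-\varepsilon)\mathbb E\Gamma_n-C_\varepsilon\mu$. By (2), $NT\,\mathbb E\Gamma_n\ge J^*-J^0$. This proves the claim for $1/2$.

We obtain the constant $\varphi$ in five steps.

**Step 1: searches.** Set

$$B=\lceil1/\varepsilon\rceil+2,\quad M=\lfloor T/(B+1)\rfloor,\quad m=\lfloor\varepsilon M\rfloor,\quad n=M-3m.$$

We use blocks $0,1,\dots,B$ of $M$ periods each. A *search* applies Lemma 3 and then displays the selected product $m$ more times. Its *score* $Z$ is the average of these last sales, or zero if there was no seller. For small $c_\varepsilon$ we have $(2+\log^*T)\ell\le m$, so a search and all its waiting times fit in one block.

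Different searches give independent copies of $(\Gamma,W,Z)$, where $\Gamma=\Gamma_n$. Given $W>0$, the mean of $(\sqrt Z-\sqrt W)^2\le(Z-W)^2/W$ is at most $1/m$. A seller exists with probability at most $n\mu$. Lemma 3 and (3) now give

$$\mathbb E\big((1-\varepsilon)\Gamma-Z\big)^+\le C_\varepsilon\mu,\qquad\mathbb E\big((1-\varepsilon)Z-W\big)^+\le C_\varepsilon\mu.\tag{5}$$

**Step 2: a bound in terms of scores.** A *schedule* $g\in[0,1]^B$ gives the share of slots that search in each of the blocks $1,\dots,B$. Define

$$v(g,p)=\sum_{j=1}^B\min\Big\{1-g_j,\ p\sum_{i<j}g_i\Big\},\qquad V(Z)=\max_g\int_0^\infty v\big(g,\Pr(Z>y)\big)\,dy.$$

Take any policy, and regard $f_t$ and $x_t(y)$ as step functions on $[0,T]$. Divide $[0,T]$ into $B-2$ intervals of length $\tau=T/(B-2)\ge n$. Let $h_j$ be the average of $f$ on interval $j$, and let $H_j=\sum_{i\le j}h_i$. By (1), the integral of $x(y)$ over interval $j$ is at most

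$$(\tau^2/n)\min\{1-h_j,\ n\delta(y)H_j\}.$$

Put $z=n\delta(y)$ and $p=\Pr(\Gamma>y)$. Then $p\ge z/(1+z)$, so

$$\min\{1,zH_j\}\le p(1+H_j)\le p(2+H_{j-1}).$$

Therefore $\sum_tx_t(y)\le(\tau^2/n)\,v(g,p)$ for the schedule $g=(1,1,h_1,\dots,h_{B-2})$, which does not depend on $y$. Note that $\tau^2/n=(1+O(\varepsilon))M$.

The function $v$ is nondecreasing and $B^2$-Lipschitz in $p$. So (5) gives $V(Z)\ge(1-\varepsilon)V(\Gamma)-C_\varepsilon\mu$. Using (1), we conclude that

$$J^*\le(1+O(\varepsilon))NM\,V(Z)+C_\varepsilon J^0.\tag{6}$$

**Step 3: hedged schedules.** Let $j_0=\lceil(1-\varphi)B\rceil$. Let $\mathcal G$ contain the schedules with $g_j=1-\varepsilon$ for $j\le j_0$ and $g_j\le1-\varepsilon$ for all $j$. This class has two properties.

(i) *If $p\le\varepsilon/B$, every $g\in\mathcal G$ satisfies $v(g,p)\ge(1-\varepsilon)\varphi\max_{g'}v(g',p)$.*

In this case each minimum in $v(g,p)$ equals its second argument. Thus

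$$v(g,p)\ge(1-\varepsilon)p\sum_{i\le j_0}(B-i)\ge(1-\varepsilon)(1-\varphi^2)\,p\binom B2,$$

while no schedule exceeds $p\binom B2$.

(ii) *For any integrable $p(\cdot)\ge0$, the maximum of $\int v(g,p(y))dy$ over $\mathcal G$ is at least $(1-\varepsilon)(\varphi-\varepsilon)$ times its maximum over all schedules.*

Take an optimal schedule $g$, and let $u_j$ be the contribution of block $j$. Let $j^*$ maximize $u_j$ over $j\le j_0$. Setting $g_j=g_{j^*}$ for all $j>j_0$ would give each of these later blocks at least $u_{j^*}$. By optimality, $\sum_{j>j_0}u_j\ge(B-j_0)u_{j^*}$. The later blocks therefore carry at least a share $1-j_0/B\ge\varphi-\varepsilon$ of the total.

Raising $g_1,\dots,g_{j_0}$ to one does not reduce the contributions of the later blocks. Multiplying the resulting schedule by $1-\varepsilon$ puts it in $\mathcal G$ and keeps at least a share $1-\varepsilon$ of its value. This proves (ii).

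**Step 4: choosing the schedule.** In block 0 all slots search. Let $p(y)=\Pr(Z>y)$, and let $\hat p$ be its empirical version from these $N$ scores. Put $Y=\{y\ge0:\hat p(y)>\varepsilon/(2B)\}$. The policy chooses $g\in\mathcal G$ to maximize $\int_Yv(g,\hat p(y))dy$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\Pr(\sup|\hat p-p|>d)\le2e^{-2Nd^2}$. For large $N_\varepsilon$, we thus have $\sup|\hat p-p|\le\varepsilon^2/(2B)$ with probability at least $1-\varepsilon$.

On this event, $|p-\hat p|\le\varepsilon\hat p$ on $Y$. There, replacing $\hat p$ by $p$ changes the value of any schedule by a factor in $[1-\varepsilon,1+\varepsilon]$. Off $Y$ we have $p\le\varepsilon/B$. Applying (ii) on $Y$ and (i) off $Y$ gives

$$\int_0^\infty v(g,p(y))\,dy\ge(\varphi-O(\varepsilon))V(Z).\tag{7}$$

**Step 5: following the schedule.** In block $j\ge1$, $\lceil g_jN\rceil$ slots search. The other $N_j$ slots display the products with the highest scores from blocks $1,\dots,j-1$. For large $N_\varepsilon$, we have $N_j\ge(1-\varepsilon)(1-g_j)N$ and $N_j\ge\varepsilon^{-2}$.

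Condition on block 0. The displayed scores in block $j$ sum to $\int\min\{N_j,X_j(y)\}dy$, where $X_j(y)$ is binomial with mean at least $Np(y)\sum_{i<j}g_i$. Any binomial $X$ and integer $h\ge1$ satisfy

$$\mathbb E\min\{h,X\}\ge(1-h^{-1/2})\min\{h,\mathbb EX\}.$$

This is trivial if there are at most $h$ draws. Otherwise the left side is concave and nondecreasing in the success probability, vanishes at zero, and is at least $h-\sqrt h$ when $\mathbb EX=h$.

By (7), the displayed scores, summed over all periods, have expectation at least $(\varphi-O(\varepsilon))NM\,V(Z)$. There are at most $NB$ searches after block 0, and each selected product is displayed at most $T$ times. By (5), passing from scores to true rates therefore costs a factor $1-\varepsilon$ and an additive $C_\varepsilon J^0$. Comparison with (6) completes the proof. □

### A.5 Proof of Theorem 1(b)

We use only $\ell\le c_\varepsilon T$. Every prior chosen below has $J^0/J^*\to0$ as $T\to\infty$, uniformly in $N$. It therefore suffices to bound $J^\pi/J^*$.

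**Any $N$.** Let $F_0$ give rate 1 with probability $T^{-1/2}$ and rate 0 otherwise. A slot that runs $\lceil T^{3/4}\rceil$ trials finds a seller with probability tending to one. So $J^*(F_0)\ge(1-c_\varepsilon-o(1))NT$, while $J^0(F_0)=N\sqrt T$.

Let $Na_t$ be the expected number of products that $\pi$ displays for the first time in period $t$ under $F_0$. Write $\sum_ta_t=xT$. Then

$$J^\pi(F_0)\le(1-x)NT+N\sqrt T.$$

Let $F_\eta$ give rate $\eta^{-2}$ with probability $\eta$ and follow $F_0$ otherwise. Let $\eta\to0$ with $N$ and $T$ fixed. The expected numbers of first displays converge to $Na_t$, and the decision to introduce a product is independent of its own rate. Since $0\le a_t\le1$,

$$\limsup\eta J^\pi(F_\eta)\le N\sum_ta_t(T-t+1)\le\tfrac12NT^2\big(1-(1-x)^2\big)+NT.$$

An informed slot can run trials until it learns of one with more than $1/\eta$ sales, and then keep that product. This gives $\liminf\eta J^*(F_\eta)\ge N(T-\ell-1)^2/2$. Also, $\eta J^0(F_\eta)\to NT$.

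Since $\min\{1-x,\,1-(1-x)^2\}\le\varphi$, one of the two priors proves the claim.

**The case $N=1$.** Let $A=\lceil\eta^{-2}\rceil$. For $k\ge1$, the prior $G_k$ assigns *level* $i\in\{1,\dots,k\}$ with probability $\eta(1-\eta)^{k-i}$, and level 0 with probability $(1-\eta)^k$. Level $i$ means rate $A^i$.

Let $\omega$ be the record of a season: the displays, the sales, and the levels of the displayed products. Let $n$ be the number of distinct products in $\omega$, let $I$ be their highest level, and let $R\le T-n$ be the number of repeat displays. If $n\ge1$ and $I=i\ge1$, then $\Pr_k(\omega)=(1-\eta)^{(k-i)n}\Pr_i(\omega)$ for all $k\ge i$. Hence

$$\Pr\nolimits_i(\omega)=\big(1-(1-\eta)^n\big)\sum_{k\ge i}\Pr\nolimits_k(\omega)\le\eta n\sum_{k\ge i}\Pr\nolimits_k(\omega).$$

Multiply by $R$, use $nR\le T^2/4$, and sum over records:

$$\sum_{i=1}^A\mathbb E_i[R;\,I=i]\le\frac{\eta T^2}4\sum_{k\ge1}\Pr\nolimits_k(n\ge1,\ I\le A)\le\frac{\eta T^2}4\Big(A+\frac1\eta\Big).$$

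The last step holds because, for $k>A$, the first product displayed has level at most $A$ with probability $(1-\eta)^{k-A}$. So some $i\le A$ has $\mathbb E_i[R;I=i]\le\eta(1+\eta)T^2/4$.

Under $G_i$, first displays of level $i$ earn at most $\eta TA^i$, and lower levels earn at most $TA^{i-1}$. As $\eta\to0$,

$$J^\pi(G_i)\le\eta A^i\big(T^2/4+T+o(1)\big),\qquad J^0(G_i)\le\eta A^i(T+o(1)).$$

An informed retailer recognizes level $i$ by trial sales above $A^i/2$, with error probabilities that vanish uniformly in $i$. It earns at least $\eta A^i\big((T-\ell-1)^2/2-o(1)\big)$. The claim follows. □

### A.6 Proof of Proposition 1

Constants may depend on $\beta$. By (2), we may take $T$ large.

#### The case $r=1$

Let $m=\lfloor\beta T/2\rfloor$. The policy draws $b$ uniformly from the powers of two in $[1,m]$. Each slot displays $n_b=\lfloor m/b\rfloor$ new products $b$ times each and waits $\ell$ periods. It then displays the one with the most sales for $m$ periods.

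Let $M_b$ be the posterior mean of a rate after $b$ displays, which is nondecreasing in total sales. The selected product has expected rate $v_b$, the expected maximum of $n_b$ copies of $M_b$. With $\lambda=2\max_bv_b\ge2\mu$, the policy earns at least $cNT\lambda/L_1$.

Put $g_b=\mathbb E(M_b-\lambda)^+$, which is nondecreasing in $b$ by Jensen's inequality. For a power of two $b\le m$, the maximum of $n_b$ copies exceeds $\lambda$ with probability at most $1/2$. Considering the events in which exactly one copy exceeds $\lambda$ gives $\lambda/2\ge v_b\ge n_bg_b/2$. So $g_b\le2b\lambda/m$.

It follows that $g_b\le4b\lambda/m$ for every integer $b\ge0$. For $1\le b\le m/2$, round up to a power of two. For larger $b$, use $g_b\le\mu$. Also $g_0=0$.

Since $T\le2(\ell+1)$, any policy bases the assortment of a given period only on displays that were chosen without data. Given the seed, their counts $b_s$ are fixed and sum to at most $NT$. The expected profit of that period is at most $N\lambda+\sum_sg_{b_s}\le CN\lambda$. Thus $J^*\le CNT\lambda$, as required.

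#### The case $r\ge2$

Write $Q=Q_r$, $L=L_{r-1}$, $m=\lfloor\beta T/4\rfloor$ and $n=\lfloor m/(4Q)\rfloor$. Each slot runs $n$ trials and selects one of its $K$ sellers as described below. It then displays that product for $m$ periods. Let $W$ be its rate, or zero if $K=0$. We will show that

$$\mathbb E\Gamma_{\lfloor T/2\rfloor}\le CQ(\mu+\mathbb EW).\tag{8}$$

By (2), a fair coin toss between this policy and a static assortment then proves the proposition. Splitting trials into groups of $n$ shows that, for every $y\ge0$,

$$\mathbb E(\Gamma_{\lfloor T/2\rfloor}-y)^+\le CQ\,\mathbb E(\Gamma_n-y)^+.\tag{9}$$

If $Q$ is below a large absolute constant, then $L$ is bounded. We apply Lemma 2 with $k=r-1$, and (3) gives $\mathbb EW\ge\mathbb E\Gamma_n/2-C\mu$. With (9), this proves (8).

Suppose now that $Q$ is large. Then $Q^2=L/\ln L$ and $L_{r-2}=e^L$. The slot displays each seller $b=\lfloor m/K\rfloor$ times and keeps the $\lceil Ke^{-L}\rceil$ with the most sales. If $r=2$, one product remains. Otherwise it applies Lemma 2 with $k=r-2$, at an expected squared loss of at most $CK/m$. The whole policy needs at most $n+3m+r\ell\le T$ periods. Put $D=\sqrt Q$.

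**Claim.** *Fix the rates of the sellers, with maximum $\theta\ge80Q^2(K-1)/m$. Then $\mathbb EW\ge c\theta/D$. If at most four other sellers have rates above $\theta/D$, then $\mathbb EW\ge c\theta$.*

The case $K=1$ is trivial. Otherwise $z=b\theta\ge20Q^2$. Say that a product *passes* if it sells at least $z/2$ units in its $b$ displays, and call it *slow* if its rate is at most $\theta/D$.

By Chebyshev's inequality, the best product fails with probability at most $4/z$. A product of rate at most $\theta/4$ passes with probability at most $4/z$. By the Chernoff bound, a slow product passes with probability at most $(2e/D)^{z/2}\le e^{-2L}$, because $\ln(D/2e)\ge(\ln L)/5$.

So with probability at least $1/2$, the best product passes and fewer than $Ke^{-L}$ slow products pass. Under the additional hypothesis, we may also require that no product with rate in $(\theta/D,\theta/4]$ passes.

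On this event, either the best product is kept or all kept products have passed. Some kept product therefore has rate above $\theta/D$, and above $\theta/4$ under the additional hypothesis. The later loss $CK/m\le C\theta/Q^2$ is small compared with $\theta/D$, so (3) proves the claim.

Let $y_0=80Q\mu$, $y^*=\inf\{y\ge0:n\delta(y)\le1\}$ and $y_1=\max\{y_0,Dy^*\}$. Condition on the identity and the rate $\theta$ of the seller with the highest rate, breaking ties by label. Every other product is then conditioned not to be a seller that outranks it. For $y<\theta$, its probability of being a seller with rate above $y$ remains at most $\delta(y)$.

By Markov's inequality, $K-1\le4n\mu$ with conditional probability at least $3/4$. When $\theta\ge y_0$, this implies the first hypothesis of the claim. When $\theta>y_1$, the additional hypothesis also holds with conditional probability at least $3/4$, since $n\delta(y^*)\le1$. Hence

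$$\mathbb EW\ge\frac cD\,\mathbb E[\Gamma_n;\Gamma_n\ge y_0],\qquad\mathbb EW\ge c\,\mathbb E[\Gamma_n;\Gamma_n>y_1].$$

If $y^*>y_0$, then $\Pr(\Gamma_n\ge y^*)\ge1-1/e$, and the first bound gives $Dy^*\le CQ\,\mathbb EW$. Together with (9) at $y=y_1$ and the second bound, this proves (8) in that case.

It remains to treat $y^*\le y_0$. If $Dy^*\le y_0$, then $y_1=y_0$, and (9) with the second bound proves (8). In the remaining range $y_0/D<y^*\le y_0$, we separate the other sellers at the level $y_0/D$ and count those above it. Put $\nu=n\delta(y_0/D)$.

*Suppose $\nu\le e^{Q}$.* Given $\theta\ge4y_0$, the following hold together with conditional probability at least $1/4$:

- $K-1\le4n\mu$;
- at most four other sellers have rates above $y_0$;
- at most $4e^Q$ other sellers have rates above $y_0/D$.

By the Chernoff bound, a product of rate at most $\theta/4$ passes with probability at most $e^{-z/12}\le e^{-Q^2}$. So with probability close to one, none of the at most $4e^Q$ products with rates in $(\theta/D,\theta/4]$ passes. The proof of the claim then gives $\mathbb EW\ge c\,\mathbb E[\Gamma_n;\Gamma_n\ge4y_0]$, and (9) proves (8).

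*Suppose $\nu>e^{Q}$.* Let $\bar y=\inf\{y\ge0:n\delta(y)\le e^{Q}\}$, so that $y_0/D\le\bar y\le y^*\le y_0$. The argument of the preceding case applies to every $\theta>y_2:=\max\{4y_0,D\bar y\}$ and gives $\mathbb EW\ge c\,\mathbb E[\Gamma_n;\Gamma_n>y_2]$. By (9),

$$\mathbb E\Gamma_{\lfloor T/2\rfloor}\le D\bar y+CQ(\mu+\mathbb EW).\tag{10}$$

To collect the term $D\bar y$, we add a third option to the initial random choice. It is the same policy with only $n'=\lfloor n/Q^2\rfloor$ trials. Let $W'$ be the rate it selects.

For $y<\bar y$ we have $n'\delta(y)\ge e^Q/(2Q^2)\ge1$, so $\Pr(\Gamma_{n'}\ge\bar y)\ge1-1/e$. Given such a top seller, $K-1\le4n'\mu$ with probability at least $3/4$. In that event

$$80Q^2(K-1)/m\le80\mu/Q\le\bar y.$$

The first part of the claim gives $\mathbb EW'\ge c\bar y/D$, that is, $D\bar y\le CQ\,\mathbb EW'$. So (10) yields (8) with $\mathbb EW+\mathbb EW'$ in place of $\mathbb EW$.

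A uniform choice among the static assortment and the two search policies does not depend on $F$. In every case it earns at least $cJ^*/Q$. □

### A.7 Proof of Proposition 2

We may assume $Q_r\ge C_0r/\beta$ for a large absolute constant $C_0$, since the claim is trivial otherwise. In particular $T$ is large, $r/\beta\le\ln T$, and $L_{r-1}\ge Q_r^2\ge C_0^2r^2$.

**The priors.** Put $\Lambda=T^{1/8}$ if $r=1$ and $\Lambda=Q_r/4$ otherwise. Let $\theta$ range over the powers of two in $[T^{-1/2},1]$. There are at least $\frac12\log_2T$ of them. Set

$$m=\Big\lfloor\frac{\beta T}{r+1}\Big\rfloor,\qquad h_1=32,\qquad h_k=32L_{r+1-k}\ \ (2\le k\le r),\qquad n_k=\Big\lfloor\frac{m\theta}{2h_k}\Big\rfloor,$$

and $n_{r+1}=1$. The numbers $n_1,\dots,n_r$ are large. Under $F_\theta$, a product is a *hit* of rate $\theta$ with probability $p=1/n_1$. Otherwise it is *ordinary*, with rate $\theta/\Lambda$.

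**The informed retailer.** Each slot starts with $n_1$ products. In round $k\le r$ it displays each survivor $\lceil h_k/\theta\rceil$ times, waits $\ell$ periods, and keeps those with at least $h_k/2$ sales. It gives up if more than $n_{k+1}$ remain. The last survivor is displayed $m$ times. This takes at most $(r+1)m+r\ell\le T$ periods.

With probability at least $1/e$ there is exactly one hit. By Chebyshev's inequality, it fails some round with probability at most $\sum_k4/h_k\le1/8+r/L_{r-1}$.

An ordinary product passes round $k$ with probability at most $(4e/\Lambda)^{h_k/2}\le CL_{r-k}^{-2}$. For $k=1$ this uses $\Lambda\ge L_{r-1}^{1/8}$, and for $k\ge2$ it uses $\Lambda\ge4e^2$. Also $n_k/n_{k+1}\le2L_{r-k}$. By Markov's inequality, the probability that $n_{k+1}$ or more ordinary products pass some round $k$ is at most $Cr/L_{r-1}$.

The slot thus ends with a hit with probability at least $1/4$, and

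$$J^*(F_\theta)\ge Nm\theta/4\ge c(\beta/r)\theta NT.\tag{11}$$

**An arbitrary policy.** Ordinary products earn at most $\theta NT/\Lambda$. The periods after $(r+1)(\ell+1)$ earn at most $\xi\theta NT$, and we discard them. The remaining periods form at most $r+1$ blocks of length at most $\ell+1$. The assortments of a block depend only on the seed and on earlier blocks.

Fix a product $s$. Write $\Pr_1$ and $\Pr_0$ for the laws given that it is a hit and given that it is ordinary. Let $X_k$ be its sales through block $k$, and let $z_k$ be $\theta$ times its number of displays through block $k$. Put $z=z_{r+1}\le\theta T$. We claim that

$$\mathbb E_1z\le\theta T\Big(\Pr\nolimits_1(X_1\ge2)+\frac{2r+1}{\Lambda}\,\mathbb E_0z\Big).\tag{12}$$

Define thresholds by $d_1=1$, $a_{k+1}=\Lambda^{d_k+1}$, and $d_k=3a_k$ for $k\ge2$. Then $a_{r+1}\le T^{1/4}$. For $r=1$ this is immediate.

For $r\ge2$, we show by induction that $16a_k\ln\Lambda\le L_{r+1-k}$ for $2\le k\le r$. This holds for $k=2$ because $16\Lambda^2=L_{r-1}/L_r$ and $\ln\Lambda\le L_r$. If it holds for $k$, then $a_{k+1}\le\exp(4a_k\ln\Lambda)\le L_{r-k}^{1/4}$. This gives the next step, and at $k=r$ it gives the stated bound.

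Let $z^0$ be $\theta$ times the number of displays made while $s$ has no earlier sale. On histories without a sale of $s$, the likelihood ratio $d\Pr_1/d\Pr_0$ is at most one. Thus

$$\Pr\nolimits_1(s\text{ sells})\le\mathbb E_1z^0\le\mathbb E_0z.\tag{13}$$

Suppose $X_1\le1$ and $z>a_{r+1}$, and take the first $k\ge1$ with $z_{k+1}>a_{k+1}$. One of two events occurs.

- *$X_k\le d_k$ and $z_{k+1}>a_{k+1}$.* This event is determined by the history through block $k$, where the likelihood ratio is at most $\Lambda^{d_k}$. Its $\Pr_1$-probability is at most $\Lambda^{d_k}\mathbb E_0z/a_{k+1}=\mathbb E_0z/\Lambda$.
- *$k\ge2$, $z_k\le a_k$ and $X_k>3a_k$.* Read the sales of $s$ from a Poisson process in display time. The event requires a first sale, followed by at least $2a_k$ arrivals within time $a_k/\theta$. By (13) and Chebyshev's inequality, its $\Pr_1$-probability is at most $\mathbb E_0z/a_k\le\mathbb E_0z/\Lambda$.

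There are $2r-1$ such events in all. Furthermore, (13) gives

$$\mathbb E_1[z;\,z\le a_{r+1}]\le a_{r+1}\Pr\nolimits_1(s\text{ sells})+\mathbb E_1z^0\le2(\theta T/\Lambda)\,\mathbb E_0z.$$

Adding these bounds proves (12).

**Averaging over the scale.** Let $b_s$ be the number of displays of $s$ in the first block. Its law does not depend on $\theta$, and $\Pr_1(X_1\ge2)\le\mathbb E\min\{1,\theta^2b_s^2\}$. Summing two geometric series gives $\sum_\theta\min\{1/\theta,\theta b^2\}\le4b$. Since $\sum_sb_s\le NT$, some $\theta$ satisfies

$$\sum_s\Pr\nolimits_1(X_1\ge2)\le C\theta NT/\ln T.$$

The shelf constraint gives $\sum_s\mathbb E_0z\le\theta NT/(1-p)$. Hits earn $p\sum_s\mathbb E_1z$, and $p\theta T\le Cr/\beta$. Both $\ln T$ and $\Lambda$ are at least $cQ_r$. Therefore (12) yields

$$J^\pi(F_\theta)\le\theta NT\Big(\xi+\frac{Cr^2}{\beta Q_r}\Big).$$

Dividing by (11) completes the proof. □

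### A.8 Proof of Theorems 2 and 3

Theorem 3 follows from the two propositions with $\beta=1-r\kappa$, for which $\xi=0$.

For Theorem 2(a), take $r=1+\log^*T$, so that $Q_r=1$. For large $T$ we have $r\ell\le(1-\varepsilon/2)T$, and Proposition 1 applies. For bounded $T$, use (2).

For Theorem 2(b), take $r=\lceil T/(\ell+1)\rceil-1$ and $\beta=1-r\ell/T>0$. For large $T$, we have $1\le r\le\log^*T/(1+\varepsilon)$. So $L_r$ exceeds a tower of exponentials whose height is proportional to $\log^*T$. Hence $Q_r\ge\sqrt{L_r}$ grows faster than every power of $\log^*T$.

If $\beta\ge Q_r^{-1/4}$, Proposition 2 gives $\rho\le Cr^3Q_r^{-1/4}$.

Otherwise $r\ge2$, because $\beta\ge\varepsilon$ when $r=1$. Apply Proposition 2 with $r-1$ in place of $r$. The spare share is then at least $\ell/T\ge1/(2r+2)$. Moreover $\xi\le\beta<Q_r^{-1/4}$ and $Q_{r-1}\ge Q_r$. This gives $\rho\le Cr^6Q_r^{-1/4}$.

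Both bounds tend to zero. □

### A.9 Proof of Proposition 3

**A ruin estimate.** Let $X(j)$ be the sales of a product of rate $\theta$ in its first $j$ displays, and let $\underline\theta=\inf_{j\ge1}X(j)/j$. We show that

$$\Pr\big(\underline\theta\ge\lambda\mid X(1)\ge1\big)\ge1-\lambda/\theta\qquad(0<\lambda<\theta).\tag{14}$$

Let $Y_j=X(j)-\lambda j$, and let $\sigma$ be the first $j\ge1$ with $Y_j\ge0$. By time reversal, $\Pr(\sigma>j)$ is the probability that $Y$ reaches a strict new minimum at time $j$. Summing over $j\ge0$ gives the classical duality $\mathbb E\sigma=1/\Pr(\underline\theta\ge\lambda)$.

The value $Y_\sigma$ is the overshoot of a Poisson variable $P$ over some positive level. By log-concavity, $\mathbb E[P-k+1\mid P\ge k]\le\mathbb E[P\mid P\ge1]$ for integers $k\ge1$. Wald's identity now gives

$$(\theta-\lambda)\mathbb E\sigma=\mathbb EY_\sigma\le\theta/(1-e^{-\theta}).$$

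Since $\underline\theta\ge\lambda$ implies $X(1)\ge1$, (14) follows.

**The top seller.** Consider one slot, and draw all sales sequences in advance. Condition on the rates and on the set of sellers, assumed nonempty. Let the *top seller* be the one with the highest rate $\theta$, with sales $X(\cdot)$. Condition also on the sequences of all other products. We show that the slot's expected profit is at least

$$\mathbb EX(1)+(1-1/e)\theta n.\tag{15}$$

This is trivial for $n=1$, so let $n\ge2$. The rule displays the other products in an order that does not depend on the top seller. Let $R_k$ be their total sales, trials included, after $k$ second-half displays among them. Let $a_k$ be the smallest value of sales per display at which one of these $k$ displays was made. A product that received $j\ge1$ of them had sold at least $ja_k$ units before the last one. Hence $R_k\ge ka_k$.

Let $u$ be the number of second-half displays given to the other products. If $u\ge1$, then $a_u\ge\underline\theta$. By Wald's identity, the expected profit is $\mathbb E[X(1)+\theta n-\Delta]$, where $\Delta=\theta u-R_u$.

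Let $k^*$ maximize $ka_k$ over $1\le k\le n$, and put $x=\min\{1,k^*a_{k^*}/(\theta n)\}$. If $u\ge k^*$, then $R_u\ge x\theta n$. If $u<k^*$, then $R_u\ge ua_{k^*}\ge x\theta u$. In both cases $\Delta\le(1-x)\theta n$.

If $x<1$ and $u\ge1$, we also have $ua_u\le x\theta n$. This gives $\Delta\le u(\theta-a_u)\le x\theta n(\theta/\underline\theta-1)$. By (14), the variable $\underline\theta/\theta\in(0,1]$ stochastically dominates a uniform variable. Therefore

$$\frac{\mathbb E\Delta}{\theta n}\le\int_0^1\min\{1-x,\ x(1/s-1)\}\,ds=x\ln(1/x)\le1/e,$$

which proves (15).

**Conclusion.** Let $A=\{\Gamma_n\le\mu\}$. On $A$ we count only the trial sales, and off $A$ we use (15). Let $A_i\supseteq A$ be the event that no product other than $i$ is a seller with rate above $\mu$.

The sum $\sum_iX_i(1)\mathbf 1_{A_i}$ equals the trial sales on $A$. Off $A$, it is at most the trial sales of the top seller. By independence, its mean is at least $n\mu\Pr(A)$. The slot therefore earns at least

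$$n\mu\Pr(A)+(1-1/e)\,n\,\mathbb E[\Gamma_n;A^c]\ge(1-1/e)\,n\,\mathbb E\max\{\mu,\Gamma_n\}.$$

Summing over the slots and applying (2) completes the proof. □
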